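\documentclass[sigconf,nonacm]{acmart}

\newcommand{\Dfn}[1]{\textbf{\emph{#1}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}
\title{Which Access Control Models Scale?
  A Classification of Policy Administration Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  Zhang and Fong modelled policy administration as active learning,
  and showed that a bounded number of protection domains can be
  administered at linear cost. They asked what other access control
  models cost. This paper treats all models at once, where a model is
  any class of access control matrices closed under deleting, copying
  and reordering subjects and objects. Counting both queries and
  errors over $n$ entities, we prove that the optimal cost is either
  at most $n^{1+o(1)}$ or at least $\Omega(n^{3/2})$. The second case
  occurs exactly when the model can express arbitrarily many
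  compartments. In the first case a polynomial-time learner attains
  the bound. The exponents of non-trivial models are exactly $1$ and
  the numbers in $[3/2,2]$. For a single access right governed by a
  fixed rule over numerical attributes, the cost is $\Theta(n)$,
  $\Theta(n\log n)$ or $\Theta(n^{3/2})$. Randomization is essential:
  a deterministic administrator pays $\Omega(n^{3/2})$ unless the
  number of protection domains is bounded.
\end{abstract}

\maketitle

\section{Introduction}

When an organization acquires a user or a device, someone must work
out what the newcomer may do and what may be done to it. Protection
domains, roles, security levels and attributes are all meant to reduce
this labour. Zhang and Fong \cite{ZF} made the labour measurable. They
cast the administrator as a learner who meets entities one at a time,
deliberates on individual access requests, releases a policy, and
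repairs its errors. Deliberating on the whole access control matrix of
$n$ entities has quadratic cost. With a bounded number of protection
domains, linearly many queries and errors suffice.

Their larger aim was to substantiate claims that a model scales. They
proposed to do so one model at a time, by designing a learner that
beats the quadratic baseline. This leaves the underlying question
open: \emph{which models can be administered cheaply, and what makes
the others expensive?} An answer needs lower bounds against every
strategy, and a strategy for every model that escapes those bounds.

We show that there is a single obstacle to near-linear cost. It is the
ability to form many \Dfn{compartments}, in which each subject is
treated specially on its own object and uniformly on all the others.
Ownership and tenancy are examples. The resulting classification is as
follows.
\begin{center}
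\begin{tabular}{lll}
\textbf{model} & \textbf{lower bound} & \textbf{upper bound}\\ \hline
bounded       & $\Omega(n)$       & $O(n)$\\
hierarchical  & $\Omega(n\log n)$ & $n^{1+o(1)}$\\
compartmented & $\Omega(n^{3/2})$ & $O(n^{2-\epsilon})$ unless universal\\
universal     & $\Omega(n^2)$     & $O(n^2)$
\end{tabular}
\end{center}

It is easy to see that compartments are expensive. The difficulty lies
in the converse. In a hierarchical model every entity may need its own
domain, and a typical newcomer may differ from each predecessor on
polynomially many requests. The learner must discover the structure of
the policy while using it, and a single wrong decision can cost
$\Omega(n)$ errors.

Our contributions are these:
\begin{enumerate}
\item We give a polynomial-time learner of cost $n^{1+o(1)}$ for every
  model without large compartments, and prove that every other model
  costs $\Omega(n^{3/2})$.
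\item We determine the exact order in the main cases. A hierarchical
  model costs $\Theta(n\log n)$ if no individual right forms large
  compartments. A compartmented model costs $\Theta(n^{3/2})$ if its
  policies can be described with $O(\log n)$ bits per entity.
\item We show that every exponent in $[3/2,2]$ occurs, so there is no
  further polynomial gap.
\item We prove that a deterministic learner beats $n^{3/2}$ only when
  the number of protection domains is bounded.
\end{enumerate}

\S\ref{sec:review} reviews the learning protocol, and
\S\ref{sec:models} states the classification. \S\ref{sec:lower} proves
the lower bounds. \S\ref{sec:peel} and \S\ref{sec:ladder} present the
two learners for hierarchical models, and \S\ref{sec:above} treats
compartmented models. Related work and open problems follow in
\S\ref{sec:related} and \S\ref{sec:conclusion}.

\section{The Learning Protocol: A Review}
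\label{sec:review}

We use the protocol of \cite[\S3]{ZF}. Fix a set $\Sigma$ of $k$
access rights. The teacher holds a countably infinite edge-labelled
digraph $G$. An edge $(u,a,v)$ means that entity $u$ may exercise
right $a$ over entity $v$.

\paragraph{Queries.}
An NVQ returns a new entity and starts a \Dfn{round}. We name the
entities $1,2,\ldots$ in order of arrival, and write
$[t]=\{1,\ldots,t\}$. A query $\mathrm{CNQ}(u,a,v)$ about known
entities tells whether $(u,a,v)$ is an edge. It models deliberation. A
query $\mathrm{HTQ}(H,\pi)$ releases a domain-based policy. Here $\pi$
maps the known entities to the vertices of a digraph $H$, and
$(u,a,v)$ is granted iff $(\pi(u),a,\pi(v))$ is an edge of $H$. The
teacher returns all \Dfn{errors}, that is, all requests among known
entities that the policy decides wrongly.

\paragraph{Successful Learners.}
A learner is \Dfn{successful} if every released policy has $H$
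irreducible and $\pi$ surjective (\textbf{SC-1}), and every round
contains an error-free HTQ (\textbf{SC-2}). We need only one fact
about \textbf{SC-1}. The polynomial-time algorithm \textsc{Summarize}
\cite{DBPM} converts any finite digraph into an equivalent policy that
satisfies it.

\paragraph{Cost.}
The \Dfn{cost} of $n$ rounds is the number of CNQs plus the number of
errors. Zhang and Fong report these two quantities separately.
Inequality \eqref{eq:tradeoff} below shows that our gap does not
result from adding them. Learners may be randomized, and we measure
expected cost. The digraph and the arrival order are fixed before the
learner tosses its coins.

\section{Classifying Access Control Models}
\label{sec:models}

Let $\Gamma=2^\Sigma$ and $g=|\Gamma|$. The members of $\Gamma$ are
called \Dfn{values}. The access control matrix of $G$ has the value
$A[u,v]=\{a \mid (u,a,v)\in E(G)\}$ in row $u$ and column $v$.

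\begin{definition}[Model]
  A \Dfn{model} is a class $\M$ of finite matrices over $\Gamma$ that
  is closed under deleting, duplicating and permuting rows, and
  likewise columns. A digraph \Dfn{conforms} to $\M$ if the matrix of
  each of its finite induced subgraphs is in $\M$.
\end{definition}

Any rule that computes rights from a subject label and an object label
defines a model. An entity carries both labels, chosen independently,
as in domain and type enforcement. The learner knows the model. As in
\cite{ZF}, it learns about entities only through queries, so it is not
told their labels.

A model has cost $O(f)$ if some successful learner has cost $O(f(n))$
on all conforming digraphs. It has cost $\Omega(f)$ if, for every
successful learner and every large $n$, some conforming digraph forces
cost $\Omega(f(n))$. Constants may depend on $\M$ and $k$.

\begin{definition}
  For $s\ge2$, an \Dfn{$s$-compartment} is an $s\times s$ matrix with
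  one value on the diagonal and a single different value everywhere
  else. A model is
  \begin{itemize}
  \item \Dfn{bounded} if its matrices have boundedly many distinct
    rows;
  \item \Dfn{compartmented} if it contains an $s$-compartment for
    every $s$;
  \item \Dfn{hierarchical} if it is neither bounded nor compartmented;
  \item \Dfn{universal} if it contains all matrices over some two
    values;
  \item \Dfn{succinct} if it contains $2^{O(n\log n)}$ matrices of
    size $n\times n$.
  \end{itemize}
  A right $a$ is \Dfn{compartmented} if the model obtained by erasing
  all other rights is compartmented.
\end{definition}

A matrix with $m$ distinct rows has at most $g^m$ distinct columns.
Hence all these properties are invariant under transposition, and a
model is bounded iff its policies need boundedly many protection
domains.

\begin{theorem}[Classification]
  \label{thm:main}
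  Let $\M$ be a model that contains a non-constant matrix.
  \begin{enumerate}
  \item If $\M$ is bounded, its cost is $\Theta(n)$.
  \item If $\M$ is hierarchical, its cost is $\Omega(n\log n)$ and at
    most $n^{1+o(1)}$. The cost is $\Theta(n\log n)$ if no right is
    compartmented, and in particular if $k=1$.
  \item If $\M$ is compartmented but not universal, its cost is
    $\Omega(n^{3/2})$ and $O(n^{2-\epsilon})$ for some $\epsilon>0$.
    The cost is $\Theta(n^{3/2})$ if $\M$ is succinct.
  \item If $\M$ is universal, its cost is $\Theta(n^2)$.
  \end{enumerate}
  For every $\lambda\in(3/2,2)$ some model has cost
  $n^{\lambda+o(1)}$. Deterministic learners have cost
  $\Omega(n^{3/2})$ on every model that is not bounded.
\end{theorem}

The lower bounds hold regardless of running time. The upper bounds
$O(n)$, $n^{1+o(1)}$, $O(n^{2-\epsilon})$ and $O(n^2)$ are attained in
polynomial time, as \cite{ZF} requires. For the bounds $O(n\log n)$,
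$O(n^{3/2})$ and $n^{\lambda+o(1)}$ we make no claim about running
time.

\paragraph{Examples.}
Consider an attribute-based rule that is a fixed Boolean combination
of polynomial inequalities in a fixed number of real attributes. An
$n\times n$ matrix is determined by the signs of $O(n^2)$ polynomials
of bounded degree in $O(n)$ variables. There are $2^{O(n\log n)}$ such
sign patterns \cite{Warren}, so the model is succinct.
Theorem~\ref{thm:main} now gives the following.
\begin{itemize}
\item A fixed set of roles costs $\Theta(n)$.
\item Reading down and writing up over arbitrarily many linearly
  ordered levels costs $\Theta(n\log n)$.
\item Granting access iff two identifiers are equal costs
  $\Theta(n^{3/2})$. So does the conjunction
  $x_1\ge y_1\wedge x_2\le y_2$ of a confidentiality order and an
  integrity order, since it can express equality.
\item Writing only at one's own level costs $\Theta(n^{3/2})$. Adding
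  the right to read down makes the model hierarchical. Thus
  \emph{adding a right can lower the cost by a polynomial factor.}
\end{itemize}

\paragraph{The Row Game.}
We prove upper bounds in a simpler game. An $n\times n$ matrix
$A\in\M$ is hidden, where $n$ is a known power of two. In round $t$
the player knows $A$ on $[t-1]\times[t-1]$. It may \Dfn{probe} cells
$(t,c)$ with $c<t$, and must then guess all of these cells. It pays
one unit for each probe and each wrong guess.

\begin{lemma}
  \label{lem:game}
  Suppose the row games for $\M$ and its transpose can be played at
  expected cost at most $f(n)$, where $f(n)/n$ is non-decreasing. Then
  $\M$ has cost $O(n+f(2n))$. The reduction preserves polynomial time.
\end{lemma}
\begin{proof}
  In round $t$, play both games, using $k$ CNQs per probe, and query
  the cell $(t,t)$. Release the summary of the guessed digraph. The
  errors, at most $k$ per wrong guess, reveal $A$ on $[t]\times[t]$.
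  Then release the summary of the true digraph. This satisfies
  \textbf{SC-1} and \textbf{SC-2}. Whenever $t$ exceeds the horizon,
  double the horizon and replay the earlier rounds from memory. The
  costs of the successive horizons sum to $O(f(2n))$.
\end{proof}

Probing everything costs $O(n^2)$. Suppose next that there are at most
$m$ distinct rows. Following the idea of the Conservative Learner
\cite{ZF}, probe a column on which two surviving earlier rows
disagree, and discard the rows that contradict the answer. Repeat
until at most one pattern survives, and guess it (or guess arbitrarily
if none does). This takes fewer than $m$ probes per round and errs in
at most $m$ rounds. The upper bounds in parts (1) and (4) follow.

\section{Lower Bounds}
\label{sec:lower}

The teacher can make errors expensive by supplying many copies of each
object. Let $N\le n/2$ and $b=\lfloor n/(2N)\rfloor$. In the
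\Dfn{$N$-column game}, a matrix $B\in\M$ with $N$ columns has one
public row and $\lceil n/2\rceil$ hidden rows. Each hidden row in turn
is probed, guessed and revealed.

\begin{lemma}
  \label{lem:embed}
  A successful learner yields a strategy for the $N$-column game with
  the following property. For each $B\in\M$ there is a conforming
  digraph such that, if the learner makes $Q$ CNQs and $E$ errors in
  $n$ rounds, then the strategy makes at most $Q$ probes and $2E/b$
  wrong guesses.
\end{lemma}
\begin{proof}
  As subjects, the first $\lfloor n/2\rfloor$ entities copy the public
  row, and the others copy the hidden rows. As objects, $b$ of the
  early entities copy each column of $B$, and all remaining entities
  copy the first column. Repeat entity $n$ forever. This digraph
  conforms to $\M$.

  Simulate the learner. Each CNQ concerns either a known cell of $B$
  or a cell of the current row. At the first HTQ of a late round,
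  guess for each column the value that the released policy gives most
  often to the new subject on the $b$ copies. If this guess is wrong,
  the policy has at least $b/2$ errors. The revealed row suffices to
  simulate the rest of the round.
\end{proof}

\begin{proposition}
  The lower bounds in parts (1)--(4) of Theorem~\ref{thm:main} hold.
\end{proposition}
\begin{proof}
  \emph{Part (1).} The model contains a non-constant $2\times1$ or
  $1\times2$ matrix. Give each entity one of its two rows (or columns)
  by a fair coin. Then $A[t,t]$ is independent of the past. Each round
  either has a CNQ or has an error with probability at least $1/2$.

  For the other parts we draw the hidden rows of $B$ independently.
  Given the past and the coins, the strategy for one row is a decision
  tree.

  \emph{Part (2).} Let $N=\lfloor\sqrt n\rfloor$. Any $N$ distinct
  rows are distinguished by fewer than $N$ columns, so $\M$ has an
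  $N\times N$ matrix with distinct rows. Draw from these uniformly. At
  most $N/2$ leaves have depth at most $\lfloor\log_gN\rfloor-1$. With
  probability at least $1/2$, a row therefore causes $\Omega(\log n)$
  probes or a wrong guess. A wrong guess costs $b/2=\Omega(\sqrt n)$.

  \emph{Part (3).} Draw uniformly from the rows of an $N$-compartment,
  where $N\ge4$. Follow the branch on which every answer is the
  off-diagonal value. If it probes at least $N/2$ distinct columns,
  then at least half of the rows cause at least $\lfloor N/2\rfloor$
  probes. Otherwise more than $N/2$ rows reach its leaf, and at most
  one of them is guessed correctly. Hence
  \begin{equation}
    \label{eq:tradeoff}
    \frac{\Ex Q}{\lfloor N/2\rfloor}+\frac{2\,\Ex E}{b}\ \ge\ \frac n8
    \qquad(4\le N\le n/2).
  \end{equation}
  Take $N=\lfloor\sqrt n\rfloor$.

  \emph{Part (4).} Take $N=\lfloor n/2\rfloor$ and fill the cells by
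  fair coins. An unprobed cell is guessed wrongly with probability at
  least $1/2$.
\end{proof}

By \eqref{eq:tradeoff}, a learner for a compartmented model that uses
$O(nq)$ CNQs, where $1\le q=o(n)$, commits $\Omega(n^2/q)$ errors.
Near-linear deliberation thus forces near-quadratic error.

\begin{proposition}
  If $\M$ is not bounded, every deterministic successful learner has
  cost $\Omega(n^{3/2})$.
\end{proposition}
\begin{proof}
  We may assume that $\M$ is hierarchical. We first extract a
  staircase by a standard argument (cf.\ \cite{DOOV}). Take many
  distinct rows. Choose a column $c_1$ on which they disagree, and a
  row $r_1$ that does not have a chosen most frequent value there.
  Keep only the rows that have that value, and repeat. Ramsey's
  theorem, applied to the pairs $(r_i,c_i)$, gives arbitrarily large
  matrices with a value $\alpha$ below the diagonal, $\beta\ne\alpha$
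  on it, and $\gamma$ above it. Since $\M$ is not compartmented,
  $\gamma\ne\alpha$. Keep the even rows and odd columns, and rename
  $\gamma,\alpha$ as $0,1$. It follows that $\M$ contains every $0/1$
  matrix whose rows, viewed as sets, are nested.

  Play the game with $N=\lfloor n/2\rfloor$ and an all-zero public
  row. Maintain a set $X$, initially all columns, and answer $0$ to
  every probe. Suppose the strategy makes at least $\sqrt n$ probes,
  or guesses a non-zero value on at least half of the unprobed columns
  of $X$. Then declare the row to be all zero. Otherwise remove the
  probed columns from $X$, and declare the row to be the indicator of
  $X$. The rows are nested and agree with the answers.

  While $|X|\ge n/4$, a round of the first kind costs
  $\Omega(\sqrt n)$. A round of the second kind costs $\Omega(n)$ and
  removes fewer than $\sqrt n$ columns. So either every round costs
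  $\Omega(\sqrt n)$, or $\Omega(\sqrt n)$ rounds cost $\Omega(n)$. The
  strategy is deterministic, so this matrix can be fixed in advance.
\end{proof}

\section{Peeling Learner}
\label{sec:peel}

This section proves the gap. We write $\Lambda$ for any factor of the
form $2^{O(\sqrt{\log n}\,\log\log n)}$. Note that $\Lambda=n^{o(1)}$.

\begin{theorem}
  \label{thm:peel}
  A model that is not compartmented has a polynomial-time successful
  learner of cost at most $n\Lambda$.
\end{theorem}

A \Dfn{dyadic interval} has the form $\{(j-1)2^h+1,\ldots,j2^h\}$. The
cells $(t,c)$ with $c<t$ are tiled by the squares $I'\times I$, where
$I$ and $I'$ are the two halves of a dyadic interval. Their side
lengths sum to $O(n\log n)$. We play each square separately. So it
suffices to treat an $n\times n$ matrix whose rows are probed, guessed
and revealed in turn on \emph{all} $n$ columns.

The \Dfn{Peeling Learner} maintains a tree of column sets called
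cores. Each row is nearly constant on a few cores that partition the
columns. The learner finds such cores by testing. Exceptional columns
are then peeled off their cores, and this pays for the errors.

Fix $s$ such that the model has no $s$-compartment, and let
$\sigma=sg$. Row $r$ \Dfn{deviates} from value $\alpha$ at column $c$
if $r(c)\ne\alpha$.

\begin{lemma}
  \label{lem:hit}
  Fix a value $\alpha$ and a submatrix. There is a set of fewer than
  $\sigma$ columns that contains a deviation of every row having one.
  The same holds with rows and columns exchanged.
\end{lemma}
\begin{proof}
  Take a minimal such set. For each of its columns, some row deviates
  there and nowhere else in the set. This gives a square matrix with
  $\alpha$ exactly off the diagonal. If its size were at least
  $\sigma$, then $s$ diagonal values would coincide and form an
  $s$-compartment.
\end{proof}

\subsection{Peeling Trees}

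Let $K=2^{\lceil\sqrt{\log_2n}\rceil}$. A node $v$ has a fixed
non-empty column set $Y_v$ and an \Dfn{alphabet}
$\Gamma_v\subseteq\Gamma$. Its \Dfn{rank} is
$\rho_v=\lfloor\log_K|Y_v|\rfloor$, and its threshold is
$\theta_v=K^{\rho_v-1}$. At node $v$, a value is \Dfn{common} for a
row on $Z\subseteq Y_v$ if the row takes it on more than $\theta_v$
columns of $Z$. When $v$ is created, it draws a set $T_v$ of
$\lceil7K^2\ln n\rceil$ independent uniform \Dfn{witnesses} from
$Y_v$.

The node also has a \Dfn{core} $X_v$, initially $Y_v$, and a list of
\Dfn{pieces} $Z_1,Z_2,\ldots$, initially empty. The root has all
columns and the alphabet $\Gamma$.

Every revealed row is \Dfn{routed} to the root. A row $r$ routed to
$v$ is first routed to every existing child that admits it. Then, if
$r$ is not constant on $X_v$, we choose a most frequent value
$\alpha_i$ of $r$ on $X_v$. The columns where $r$ deviates from
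$\alpha_i$ leave the core and become the next piece $Z_i$. We call
$a_i=r$ the \Dfn{creator} of $Z_i$. Thus $a_i$ deviates from
$\alpha_i$ throughout $Z_i$, and equals $\alpha_i$ on all later
pieces. Also $|Z_i|\le(1-1/g)|Y_v|$.

As soon as all pieces indexed by a dyadic interval $I$ exist, we
divide $Z_I=\bigcup_{i\in I}Z_i$ into at most $g^2\sigma$ \Dfn{parts}.
Each part $P$ has a \Dfn{pivot} $a_i$, with $i\in I$, that takes a
constant value $\beta\ne\alpha_i$ on $P$. To do so, apply
Lemma~\ref{lem:hit} for each $\alpha$ to the creators with
$\alpha_i=\alpha$. Assign each column to a selected creator that
deviates there, and group the columns by creator and value.

Node $v$ has four kinds of children. Each is created as soon as its
column set exists.
\begin{itemize}
\item Each piece has a \Dfn{piece child} on that piece. It admits all
  rows.
\item For each $I$ and $\gamma\in\Gamma_v$ there is a \Dfn{narrow
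    child} on $Z_I$. It admits the rows for which $\gamma$ is not
  common on $Z_I$.
\item Each part $P$ with $|P|\le\theta_v$ has a \Dfn{small child} on
  $P$. It admits all rows.
\item Each larger part $P$, with pivot $a$ and value $\beta$, has a
  \Dfn{pivot child} on $P$ for every witness $c\in T_v$ with
  $a(c)\ne\beta$. It admits the rows $r$ with $r(c)=\beta$.
\end{itemize}
A child of lower rank than $v$ receives the alphabet $\Gamma$.
Otherwise a narrow child receives $\Gamma_v\setminus\{\gamma\}$, and
any other child receives $\Gamma_v$. Induction down the tree gives the
following invariant.

\textbf{INV.} If a row is routed to $v$, then every value that is
common for it on $Y_v$ belongs to $\Gamma_v$.

\subsection{Size of the Tree}

\begin{lemma}
  \label{lem:size}
  At each node, select at most one piece child, $O(\log n)$ narrow or
  small children, and $O(K^2\log^2n)$ pivot children. Then at most
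  $\Lambda$ nodes are reachable from the root through selected
  children. In particular, $\sum_v|Y_v|\le n\Lambda$.
\end{lemma}
\begin{proof}
  Consider a path from the root. It has $O(\log n)$ piece edges, since
  each shrinks the column set by a constant factor. A small edge
  lowers the rank. A narrow edge lowers the rank or shrinks the
  alphabet, and the alphabet grows only when the rank falls. So there
  are $O(\sqrt{\log n})$ small and narrow edges.

  Number the pivot edges from the root downward. Let the $i$th have
  pivot $b_i$, witness $c_i$ and value $\beta_i$, so that
  $b_i(c_i)\ne\beta_i$. Let $i<j$. Row $b_j$ was routed through edge
  $i$, so $b_j(c_i)=\beta_i$. Column $c_j$ lies in the part entered by
  edge $i$, so $b_i(c_j)=\beta_i$. Any $s$ edges with the same pair
  $(\beta_i,b_i(c_i))$ would thus form an $s$-compartment. Hence there
  are fewer than $sg^2$ pivot edges.

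  A selected path is determined by its length and by the position and
  choice of each non-piece edge. There are at most
  $(\log n)^{O(\sqrt{\log n})}K^{O(1)}\le\Lambda$ possibilities. For
  the last claim, fix a column and select the children containing it.
  At each node it lies in at most one piece and in $O(\log n)$ sets
  $Z_I$, so the selection is of the stated kind.
\end{proof}

In particular, the tree always has $O(n^2)$ nodes.

\subsection{Testing a Core}

Let $L=\log_2n$. Independently of the tree, draw nested samples
$S_0\supseteq\cdots\supseteq S_L$ of the columns. Here $S_0=[n]$, and
each column survives each step with probability $1/2$. Put
$S_{L+1}=\emptyset$. Two events hold with probability $1-O(n^{-3})$.

\textbf{EV-1.} For every node $v$, interval $J$, row $r$ and value
$\beta$ that is common for $r$ on $Z_J$, some $c\in T_v\cap Z_J$ has
$r(c)=\beta$.

\textbf{EV-2.} In every round, let $F$ be the set of columns of any
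one core at which the current row deviates from any one value. If
$F\cap S_h=\emptyset$, then $|F|\le7\cdot2^h\ln n$.

For \textbf{EV-1}, the pieces of $v$ do not depend on $T_v$, and
$|Y_v|<K^2\theta_v$. Each of the $O(n^2)$ conditions at a node
therefore fails with probability at most $n^{-7}$. For \textbf{EV-2},
there are $O(n^3\log n)$ conditions, and each fails with probability
at most $n^{-7}$.

For each node $v$, value $\alpha$ and $h\le L$, the learner keeps a
\Dfn{detector}, which uses iterative reweighting \cite{Clarkson}. The
detector has a weight on each column of $X_v\cap S_h$. All weights are
reset to $1$ whenever this set changes. In each round it draws
$\lceil4\sigma\ln n\rceil$ columns in proportion to their weights,
unless the set is empty. These columns are probed only if the detector
is consulted. The detector \Dfn{misses} if the row deviates from
$\alpha$ in $X_v\cap S_h$, but at none of the drawn columns.

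After every round, the detector examines the columns of its set where
the row deviates, whether or not the row is routed to $v$. If there
are some, and they carry less than a fraction $1/(2\sigma)$ of the
weight, their weights are doubled.

\begin{lemma}
  \label{lem:detect}
  Given the tree and the samples, detector $(v,\alpha,h)$ misses
  $O(|Y_v\cap S_h|\log n)$ times in expectation.
\end{lemma}
\begin{proof}
  The shrinking set $X_v\cap S_h$ takes at most $|Y_v\cap S_h|$
  non-empty values. Fix one of them. By Lemma~\ref{lem:hit}, every
  doubling involves one of fewer than $\sigma$ fixed columns. After
  $m$ doublings, some column thus has weight at least $2^{m/\sigma}$,
  while the total weight is at most $ne^{m/(2\sigma)}$. Hence
  $m\le6\sigma\ln n$. In a round without a doubling, a miss has
  probability at most $n^{-2}$.
\end{proof}

The \Dfn{level-$h$ test} of $(v,\alpha)$ consults the detectors
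$(v,\alpha,h')$ for all $h'\ge h$. It accepts if no probe shows a
deviation. It always accepts when the row equals $\alpha$ on
$X_v\cap S_h$.

\subsection{Guessing a Row}

Fix a level $h$. The procedure $\textsc{Solve}(v)$ either fails or
partitions $Y_v$ into cores, each with a value that passed the
level-$h$ test.

\paragraph{Procedure $\textsc{Solve}(v)$.}
Test $(v,\alpha)$ for every $\alpha$. Assign an accepted value to
$X_v$, or fail if there is none. Set a local flag $\mathit{full}$ to
false. Divide the indices of the existing pieces into maximal dyadic
intervals, and call \textsc{Scan} on these from last to first.

\paragraph{Procedure $\textsc{Scan}(I)$.}
\begin{enumerate}
\item If $\mathit{full}$ is true, treat each part of $Z_I$ as follows,
  and return. Call \textsc{Solve} on its small child, or on one of its
  pivot children that admits the row. The latter is found by probing
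  $T_v$.
\item Otherwise call \textsc{Solve} on every narrow child of $I$. If
  one call succeeds, use its result and return.
\item Otherwise, if $I=\{i\}$, call \textsc{Solve} on the piece child
  of $Z_i$. If $|I|>1$, scan the later half of $I$ and then the
  earlier half. In both cases, finish by setting $\mathit{full}$ to
  true.
\end{enumerate}
$\textsc{Solve}(v)$ fails if step (1) finds no suitable pivot child,
or if a call on a small, pivot or piece child fails.

The learner runs \textsc{Solve} at the root for $h=0,1,\ldots,L+1$,
and guesses the first successful result. If all levels fail, it
guesses arbitrarily.

Let $R_t$ be the set of columns that row $t$ will remove from at least
one core when it is routed. Let $h_t$ be the least $h$ with
$R_t\cap S_h=\emptyset$.

\begin{lemma}
  \label{lem:complete}
  If \textbf{EV-1} holds, then in round $t$ the root call succeeds at
  level $h_t$.
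\end{lemma}
\begin{proof}
  Let $r$ be the row. We show by induction from the leaves that
  $\textsc{Solve}(v)$ succeeds at every node $v$ to which $r$ will be
  routed. The deviations of $r$ from its chosen most frequent value on
  $X_v$ lie in $R_t$, so some value passes the test. By induction,
  every call on a child that admits $r$ succeeds. It remains to show
  that step (1) finds its pivot children.

  Suppose $\mathit{full}$ is true when $I$ is scanned. Then step (3)
  was completed for an interval $J$ that lies entirely after $I$. All
  narrow children of $J$ failed, so none of them admits $r$. Hence
  every value of $\Gamma_v$ is common for $r$ on $Z_J$.

  Let $P$ be a part of $Z_I$ with $|P|>\theta_v$, pivot $a_i$ and
  value $\beta$. Applying \textbf{INV} to $a_i$ gives
  $\beta\in\Gamma_v$. By \textbf{EV-1}, some witness $c\in Z_J$ has
  $r(c)=\beta$. Since $c$ lies in a piece later than $Z_i$, we have
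  $a_i(c)=\alpha_i\ne\beta$. So the pivot child of $P$ for $c$ exists
  and admits $r$.
\end{proof}

\subsection{Query Cost and Error Bound}

\begin{proof}[Proof of Theorem~\ref{thm:peel}]
  \emph{Probes.} Within one call of \textsc{Solve}, the intervals that
  reach step (3) are nested, because completing that step sets
  $\mathit{full}$. So the call makes $O(\log n)$ scans and visits at
  most one piece child. By Lemma~\ref{lem:size}, each level visits at
  most $\Lambda$ nodes. A round therefore uses at most $\Lambda$
  probes, and its guess consists of at most $\Lambda$ cores.

  \emph{Errors.} The failure of \textbf{EV-1} or \textbf{EV-2}
  contributes $O(1)$ expected errors, so assume that both hold. By
  Lemma~\ref{lem:complete}, round $t$ ends at a level $h\le h_t$. Let
  the guess assign $\alpha$ to $X_v$, and let $F\subseteq X_v$ be the
  columns where this is wrong. There are two cases.

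  \textbf{Case 1}: $F\cap S_h=\emptyset$. Then
  $|F|\le7\cdot2^{h_t}\ln n$. Given the tree,
  $\Pr[h_t>j]\le2^{-j}|R_t|$, so $\Ex\,2^{h_t}\le1+2(L+1)|R_t|$. A
  column leaves each core at most once, so
  $\sum_t|R_t|\le\sum_v|Y_v|\le n\Lambda$. This case contributes at
  most $n\Lambda$ expected errors in all.

  \textbf{Case 2}: $F\cap S_h\ne\emptyset$. Let $h'\ge h$ be the
  largest level whose sample meets $F$. Then
  $|F|\le14\cdot2^{h'}\ln n$ by \textbf{EV-2}. Since the test
  accepted, detector $(v,\alpha,h')$ missed. By
  Lemma~\ref{lem:detect}, given the tree, the expected total is at
  most
  \[
    \sum_{v,\alpha,h'}O(2^{h'}\log^2n)\,\Ex|Y_v\cap S_{h'}|
    =\sum_vO(|Y_v|\log^3n)\le n\Lambda .
  \]

  The tree has polynomial size, and the minimal sets of
  Lemma~\ref{lem:hit} are found by greedy deletion. The strategy
  therefore runs in polynomial time, and Lemma~\ref{lem:game} applies.
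\end{proof}

\section{Ladder Learner}
\label{sec:ladder}

When the rights can be handled separately, the factor $\Lambda$ can be
reduced to the optimal $O(\log n)$.

\begin{theorem}
  \label{thm:ladder}
  If no right of $\M$ is compartmented, then $\M$ has cost
  $O(n\log n)$.
\end{theorem}

We play the row game for each right separately. The matrix is then
Boolean, and we identify row $t$ with a set $r_t\subseteq[n]$. We use
the following structure theorem.

\begin{theorem}[{Atminas \cite[Theorem~2.1]{Atminas}}]
  For every $s$ there is a $p$ with the following property. If a
  Boolean matrix contains no $s$-compartment, in any order of rows and
  columns, then its rows can be partitioned into $R_1,\ldots,R_p$ and
  its columns into $C_1,\ldots,C_p$ (some possibly empty) so that, for
  all $i$ and $j$, the sets $r\cap C_j$ with $r\in R_i$ are nested.
\end{theorem}

Fix such partitions. The \Dfn{Ladder Learner} knows $p$ but not the
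partitions. At each of $\log_2n$ scales it maintains weighted
hypotheses about them. It guesses a row by local corrections,
proceeding from coarse scales to fine ones.

\subsection{Sketches and Their Revision}

Fix an integer scale $\delta\ge1$. In round $t$, write $U=[t-1]$ and
$r=r_t\cap U$.

\begin{definition}[Sketch]
  A \Dfn{sketch} consists of sets $D_1,\ldots,D_p$ with union $U$, and
  a \Dfn{ladder} for each $(i,j)\in[p]^2$. A ladder is a sequence of
  \Dfn{rungs} $w_0=\emptyset,w_1,\ldots,w_m,w_{m+1}=[n]$. The inner
  rungs are earlier rows, and the sets $w_\ell\cap D_j$ are
  non-decreasing. Its \Dfn{gaps} are the sets
  $X_\ell=(w_{\ell+1}\setminus w_\ell)\cap D_j$. Any two consecutive
  gaps must have total size greater than $\delta$.

  The sketch \Dfn{fits} $r$ if, for every $j$, some ladder $(i,j)$ has
  a rung $w$ with $|(r\triangle w)\cap D_j|\le2\delta$.
\end{definition}

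Initially there is one sketch, with weight $1$ and no inner rungs.
After round $t$ the sketches are revised in three steps.
\begin{enumerate}
\item Replace each sketch that does not fit by children. Choose a $j$
  for which it fails. There is one child for each $i$ and each gap
  $\ell$ of ladder $(i,j)$. The child inserts $r_t$ between $w_\ell$
  and $w_{\ell+1}$, and removes from $D_j$ the set
  \[
    Y_\ell=D_j\cap\bigl((w_\ell\setminus r)\cup
      (r\setminus w_{\ell+1})\bigr).
  \]
  Its weight is the parent's weight times $2^{-|Y_\ell|/\delta}/(18p)$.
\item In every sketch, add column $t$ to each $D_j$ whose ladders are
  all non-decreasing at that column. Discard the sketch if there is no
  such $j$.
\item While two consecutive gaps have total size at most $\delta$,
  delete the rung between them.
\end{enumerate}
A round is \Dfn{bad} at scale $\delta$ if the sketches that fit carry
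less than half of the total weight.

\begin{lemma}
  \label{lem:bad}
  There are $O(n/\delta)$ bad rounds at scale $\delta$.
\end{lemma}
\begin{proof}
  \emph{Bad rounds destroy weight.} In a given ladder, $|Y_\ell|$ is
  at least the distance from $|r\cap D_j|$ to the interval between
  $|w_\ell\cap D_j|$ and $|w_{\ell+1}\cap D_j|$. Choose $\ell_0$ where
  this distance is zero. If $|\ell-\ell_0|=h\ge1$, then $h-1$ gaps
  intervene, so $|Y_\ell|\ge\delta\lfloor(h-1)/2\rfloor$. Hence
  $\sum_\ell2^{-|Y_\ell|/\delta}\le9$. The children together have at
  most half of their parent's weight. So the total weight never
  increases, and a bad round multiplies it by at most $3/4$.

  \emph{Some sketch survives.} Call a sketch \Dfn{faithful} if, for
  all $i$ and $j$, we have $C_j\cap U\subseteq D_j$, and the inner
  rungs of ladder $(i,j)$ belong to $R_i$ and are non-decreasing on
  all of $C_j$. The initial sketch is faithful. When a faithful sketch
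  is replaced, take the $i$ with $r_t\in R_i$. On $C_j$, row $r_t$ is
  comparable with every rung of ladder $(i,j)$, so it lies between two
  consecutive rungs. The corresponding child has
  $Y_\ell\cap C_j=\emptyset$ and is faithful. Steps (2) and (3)
  preserve faithfulness and never discard a faithful sketch.

  \emph{Its weight is large.} Follow this line of faithful sketches. A
  column enters each $D_j$ at most once, so the removed sets have
  total size at most $pn$. Thus at most $pn/\delta$ insertions have
  $|Y_\ell|\ge\delta$.

  An insertion splits $X_\ell$ into $X_\ell\cap r$ and
  $X_\ell\setminus r$. On $D_j$, the distances from $r$ to $w_\ell$
  and $w_{\ell+1}$ are $|Y_\ell|+|X_\ell\cap r|$ and
  $|Y_\ell|+|X_\ell\setminus r|$. Both exceed $2\delta$. If
  $|Y_\ell|<\delta$, both new gaps are therefore larger than $\delta$.
  The potential $\sum_X\max(0,|X|-\delta)$, summed over all gaps, then
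  falls by at least $\delta$. The potential starts at zero and
  increases only in step (2), by at most $p^2$ per round. So there are
  at most $p^2n/\delta$ such insertions.

  The faithful sketch thus has weight at least
  $(18p)^{-2p^2n/\delta}\,2^{-pn/\delta}$. Comparing this with the
  total weight proves the lemma.
\end{proof}

\subsection{Correcting a Guess}

Let $z\subseteq U$ be a tentative guess. The procedure \textsc{Gallop}
takes a list of distinct columns. It cuts the list into blocks of
sizes $8\delta,16\delta,32\delta,\ldots$, and ignores an incomplete
last block. It \Dfn{tests} the blocks in turn, by probing two
independent uniform columns of the block. If $z$ is wrong on both, it
flips $z$ on the whole block and continues. Otherwise it stops.

Let $e$ and $e'$ be the values of $|z\triangle r|$ before and after,
and let $Z$ be the total size of the tested blocks. The procedure
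makes at most $Z/(4\delta)$ probes. It does little harm even on a
useless list.

\begin{lemma}
  \label{lem:gallop}
  For every list, $\Ex e'\le e+4\delta-\Ex Z/5$. If $z$ is right on at
  most $2\delta$ of the first $x$ columns of the list, then
  $\Ex Z\ge(x-8\delta)/4$.
\end{lemma}
\begin{proof}
  Consider $|z\triangle r|+m/2$, where $m$ is the size of the next
  block, and $m=0$ after stopping. This quantity starts at no more
  than $e+4\delta$ and ends at $e'$. Suppose $z$ is wrong on a
  fraction $f$ of the next block. A flip has probability $f^2$ and
  changes the error by $m(1-2f)$. So the expected change of the
  quantity is at most
  \[
    2mf^2(1-f)-m/2\ \le\ (8/27-1/2)\,m\ \le\ -m/5 .
  \]
  Summing over the tests gives the first claim.

  The blocks contained in the first $x$ columns have total size at
  least $(x-8\delta)/2$. The probability of stopping at one of them is
  at most $2\cdot2\delta/(8\delta)=1/2$. This gives the second claim.
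\end{proof}

A \Dfn{correction} at scale $\delta$ draws a sketch in proportion to
its weight, and draws a uniform ladder $(i,j)$. It orders $D_j$ gap by
gap. It then runs \textsc{Gallop} on one of two lists, chosen by a
fair coin: $D_j\setminus z$ in this order, or $D_j\cap z$ in the
reverse order.

\begin{lemma}
  \label{lem:contract}
  If the round is not bad at scale $\delta$, then a correction
  satisfies $\Ex e'\le(1-1/(80p^2))\,e+5\delta$.
\end{lemma}
\begin{proof}
  The sketch fits with probability at least $1/2$. Suppose it does.
  For each $j$, choose a ladder and a rung $w$ as in the definition of
  fitting. The two lists of that ladder begin with
  $(w\setminus z)\cap D_j$ and $(z\setminus w)\cap D_j$. On each of
  these prefixes, $z$ is right only where $w$ is wrong, hence on at
  most $2\delta$ columns. The sets $D_j$ cover $U$, so the $2p$
  prefixes have total length at least $e-2p\delta$. Each list is
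  chosen with probability $1/(2p^2)$. By Lemma~\ref{lem:gallop},
  $\Ex Z\ge(e-18p\delta)/(16p^2)$ overall. Substitute this into the
  first claim of that lemma.
\end{proof}

\subsection{Query Cost and Error Bound}

\begin{proof}[Proof of Theorem~\ref{thm:ladder}]
  Let $L=\log_2n$, $\delta_h=n/2^h$ and $T=120p^2$. In each round,
  start with $z=\emptyset$. For $h=1,\ldots,L$, perform $T$
  corrections at scale $\delta_h$. Then guess $z$.

  Fix a round. Let $e_h$ be the expected error after scale $\delta_h$,
  with $e_0\le\delta_0$. Let $q_h$ be the expected number of probes at
  that scale. By Lemma~\ref{lem:gallop},
  \begin{equation}
    \label{eq:harmless}
    e_h+\tfrac45\,\delta_hq_h\ \le\ e_{h-1}+4T\delta_h .
  \end{equation}
  Let $J\ge0$ be the largest index such that the round is bad at none
  of $\delta_1,\ldots,\delta_J$. It does not depend on the coins. For
  $1\le h\le J$, Lemma~\ref{lem:contract} gives
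  $e_h\le e_{h-1}/4+5T\delta_h$. By induction $e_h\le10T\delta_h$, and
  then $q_h\le30T$ by \eqref{eq:harmless}.

  Summing \eqref{eq:harmless} over $h>J$, and using $\delta_h\ge1$,
  gives $e_L+\frac45\sum_{h>J}q_h\le14T\delta_J$. The round therefore
  costs $O(L+\delta_J)$.

  By Lemma~\ref{lem:bad}, each value $J<L$ occurs in $O(n/\delta_J)$
  rounds. Also $\delta_L=1$. The total cost is $O(nL)$, and
  Lemma~\ref{lem:game} completes the proof.
\end{proof}

\section{Compartmented Models}
\label{sec:above}

Three claims of Theorem~\ref{thm:main} remain. We again work in the
row game.

\subsection{Succinct Models}

\begin{proposition}
  A succinct model has cost $O(n^{3/2})$.
\end{proposition}
\begin{proof}
  Without repeated probes, the row game is a finite zero-sum game. By
  the minimax theorem, we may assume that $A$ is drawn from a known
  distribution. Let $\eta=n^{-1/2}$, where $n\ge4$. While some cell to
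  be guessed has no value of conditional probability above $1-\eta$,
  probe it. Then guess the most likely values. This makes at most
  $\eta n^2$ wrong guesses in expectation.

  Given everything seen before it, each probe has entropy at least
  $\eta\log_2(1/\eta)$. All observations together have entropy at most
  that of $A$, which is $O(n\log n)$. By the chain rule, the expected
  number of probes is $O(n\log n)/(\eta\log_2(1/\eta))=O(n^{3/2})$.
\end{proof}

\subsection{Models That Are Not Universal}

\begin{proposition}
  A model that is not universal has a polynomial-time successful
  learner of cost $O(n^{2-\epsilon})$ for some $\epsilon>0$.
\end{proposition}
\begin{proof}
  In each round, probe every available cell independently with
  probability $\eta=n^{-1/2}$. Copy an earlier row that has the fewest
  disagreements with the answers.

  Let $\Delta_t$ be the distance, on the columns $[t-1]$, from row $t$
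  to a nearest earlier row. Let $x^*$ count the sampled disagreements
  of that row, and let $x$ count those of a row at distance $D$. Then
  \[
    \Pr[x\le x^*]\ \le\ \Ex\,2^{x^*-x}\ \le\ e^{\eta(\Delta_t-D/2)} .
  \]
  By a union bound, the expected error of the round is at most
  $2\Delta_t+4\sqrt n\ln n+1$.

  Call a set of columns \emph{shattered} if one can choose two values
  for each column so that the rows realize every combination of them.
  Shattered sets have size at most some constant $d\ge2$. Otherwise
  arbitrarily many columns of such a set would use the same two
  values, and the model would be universal. Natarajan's lemma
  \cite{Natarajan} then states that any $y$ columns carry at most
  $(g^2y)^d$ distinct rows.

  Put $\delta=n^{1-1/(2d)}$. The rows with $\Delta_t>\delta$ differ
  pairwise in more than $\delta$ columns. So
  $\lceil2(n/\delta)\ln n\rceil$ random columns distinguish them all
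  with positive probability, and there are $O(\sqrt n\log^dn)$ of
  them. The total cost is $O(n^{2-1/(2d)})$.
\end{proof}

\subsection{Intermediate Exponents}

Fix $\tau\in(0,1)$, let $C=12/(1-\tau)$, and name two values $0$ and
$1$. Call a $0/1$ matrix \Dfn{sparse} if, for every $x$, each
submatrix with at most $x$ rows and at most $x$ columns has at most
$Cx^{1+\tau}$ ones. Let $\M_\tau$ be the smallest model containing the
sparse matrices. As $\tau$ varies, the exponent below ranges over
$(3/2,2)$.

\begin{proposition}
  The cost of $\M_\tau$ is $n^{1+1/(2-\tau)+o(1)}$.
\end{proposition}
\begin{proof}
  Let $N=\lfloor n^{1/(2-\tau)}\rfloor$.

  \emph{Upper bound.} As before, assume that $A$ has a known
  distribution. Include each index of $[n]$ in a set $W$ independently
  with probability $\eta=N/n$. In every round, probe the available
  columns of $W$ and guess the most likely values. The expected number
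  of probes is at most $nN$.

  For $c<t$, let $h_{t,c}$ be the entropy of $A[t,c]$ given $A$ on
  $[t-1]\times[t-1]$ and on $\{t\}\times(W\cap[c-1])$. The guess for
  $(t,c)$ is wrong with probability at most $h_{t,c}$.

  An $x\times x$ member of $\M_\tau$ is described by the ones of a
  sparse $x\times x$ matrix and two maps $[x]\to[x]$. So $A$
  restricted to $W\times W$ has entropy $O(|W|^{1+\tau}\log n)$. By
  the chain rule, this entropy is at least the sum of $h_{t,c}$ over
  $c<t$ in $W$. The event $c,t\in W$ is independent of $W\cap[c-1]$.
  Averaging over $W$ gives
  \[
    \eta^2\sum_{c<t}\Ex\,h_{t,c}=O(N^{1+\tau}\log n).
  \]
  The expected number of wrong guesses is thus $O(nN\log n)$.

  \emph{Lower bound.} In the $N$-column game, let the public row be
  zero. Let each hidden cell be $1$ independently with probability
  $\mu=N^{\tau-1}$. A submatrix with at most $x$ rows and $x$ columns
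  has at most $x^{1+\tau}\min(1,(x/N)^{1-\tau})$ ones in expectation.
  By the Chernoff bound, it violates sparsity with probability at most
  \[
    \bigl(\tfrac12\min(1,(x/N)^{1-\tau})\bigr)^{Cx^{1+\tau}} .
  \]
  For large $n$ this is at most $n^{-3x}$. If $x\le\sqrt N$, use
  $N\ge\sqrt n$ and the choice of $C$. If $x>\sqrt N$, use
  $x^\tau\ge3\log_2n$. There are at most $n^{2x}$ such submatrices, so
  the matrix is sparse with probability $1-O(1/n)$.

  Charge the strategy of Lemma~\ref{lem:embed} one unit per probe and
  $b/2$ per wrong guess. Let it avoid repeated probes, and guess
  arbitrarily once its observations contradict the model. Each cell is
  either probed or guessed wrongly with probability at least $\mu$.
  Since $\mu b=\Omega(1)$, the expected charge is $\Omega(nN)$. The
  charge never exceeds $n^2$, so non-sparse matrices contribute only
  $O(n)$. Hence some conforming digraph costs $\Omega(nN)$.
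\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Related Work}
\label{sec:related}

\subsection{Active Learning}

The protocol and the question are due to Zhang and Fong \cite{ZF}. For
$m$ domains they give bounds of $k+(n-1)(m-1)$ CNQs and $k(2n+1)(m-1)$
errors. Both are quadratic in the worst case for every unbounded
model, and their paper proves no lower bounds.

Goldman, Rivest and Schapire \cite{GRS} study mistake bounds for
relations with few row types and for total orders, with feedback after
every cell. Here a whole row is released before any feedback arrives.
Balcan and Zhang \cite{BZ} sample the arriving columns of an unknown
matrix under a low-rank assumption.

The closest learning-theoretic result is that of Hanneke and Yang
\cite{HY}. They show that the star number separates logarithmic from
polynomial label complexity when one concept is learned from a
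\emph{known} class. Compartments are the matrix form of their stars,
and our bound \eqref{eq:tradeoff} uses the familiar hardness of
singletons. Their upper bounds do not apply here, because the set of
possible rows is unknown. Even with linearly ordered levels, the first
subject may have an arbitrary row. The Peeling and Ladder Learners
bound the total price of discovering that set.

\subsection{Hereditary Classes and Online Algorithms}

Gaps are well known for the growth rates of hereditary graph classes
\cite{SZ}. Atminas \cite{Atminas} describes the Boolean matrices that
exclude a matching and a co-matching. His theorem is used only in
\S\ref{sec:ladder}. The idea that fixing a row and a column shortens
the largest matching appears in his proof and in the work of Li
\cite{Li}. It underlies our pivot children. Those results concern
fully known Boolean matrices, whereas \S\ref{sec:peel} works online
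over any finite alphabet.

We also borrow several standard tools. The dyadic grouping of pieces
follows Bentley and Saxe \cite{BS}, and the detectors use Clarkson's
reweighting \cite{Clarkson}. Splitting a failed hypothesis into
weighted children follows Auer and Long \cite{AL} and the weighted
majority method \cite{LW}. The doubling blocks of \textsc{Gallop} come
from unbounded search \cite{BY}.

\section{Conclusion and Future Work}
\label{sec:conclusion}

We classified access control models by the cost of their best
administration strategy. Two lessons follow.
\begin{enumerate}
\item To decide whether a model scales near-linearly, one need not
  design a learner. It is enough to check whether the model can
  express arbitrarily many compartments.
\item For a deterministic administrator, a bounded number of
  protection domains is the only source of near-linear cost. Random
  spot checks extend near-linear cost to all hierarchical models, and
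  to no others.
\end{enumerate}

Some questions remain. When a hierarchical model has a compartmented
right, our bounds leave room between $n\log n$ and $n^{1+o(1)}$. We do
not know whether the $O(n\log n)$ bound can always be met in
polynomial time. Finally, our models let the subject and object
behaviour of an entity vary independently. If a family of digraphs
ties the two together, the upper bounds of any enclosing model still
apply, but the lower bounds may not. Classifying such families is
open.

\end{document}
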